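# Density estimation from sparse unweighted k-nearest neighbor graphs: optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we see only the adjacency matrix of the directed, unweighted $k$-nearest neighbor graph of $n$ points, drawn from an unknown density on an unknown domain in $\mathbb R^d$. Earlier work gives consistent density estimates when $k\gg n^{2/(d+2)}$. For $d\ge3$ and polylogarithmic $k$, we construct an estimate that converges at a polynomial rate. For $d\ge4$ this rate is minimax optimal, up to logarithms, over every Hölder class of order at least one. For continuously differentiable densities it equals $n^{-1/(d+2)}$, which could not be improved even if all coordinates were observed. The main idea is that the true density reweights the graph so that a random walk sees a flat space, and that return probabilities can test this very accurately.

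## 1 Introduction

**The problem.** Points $X_1,\dots,X_n$ are drawn independently from a density $p$ on $\mathbb R^d$, and we are told only which points are among the $k$ nearest neighbors of which. This kNN graph is invariant under rescaling, so the quantities to be estimated are
$$\theta_{ij}=\log p(X_j)-\log p(X_i).$$
How much accuracy is lost when the sample is replaced by its graph?

**What is known?** Von Luxburg and Alamgir (2013, Theorem 4) estimate $\theta_{ij}$ by summing differences of link counts along a shortest path. They require $k^{d+2}/(n^2\log^dn)\to\infty$, and their counts use hyperplanes that the graph does not reveal. They leave both a graph-based version and the sparse regime open. Hashimoto et al. (2015) prove consistency of a graph-based estimate for the same range of $k$, assuming equicontinuity of the stationary distributions of the random walk. Results on local ordinal embedding also need polynomially large $k$ (Terada and von Luxburg, 2014; Arias-Castro, 2017). Recent distance estimates for random geometric graphs (Huang et al., 2026) concern a model in which connection probabilities depend on distance alone. We know of no published minimax rate for the present problem.

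**Why are optimal rates hard to reach?** In a sparse graph, edges have length about $r=n^{-1/d}$. A kernel estimate with bandwidth $h$ has sampling noise $(r/h)^{d/2}$. Even if every point were reconstructed to within $r$, plugging in would only guarantee the larger error $r/h$. Integrating link asymmetries also falls short: heuristically, it leaves noise of order $(r/h)^{d/2-1}$.

**Our solution.** We use link asymmetries only at the largest scale, and return probabilities at all smaller scales. Let $d\ge3$, let $p$ be Hölder of order $\beta\ge1$, and put
$$\alpha=\min\Big\{\frac{\beta}{2\beta+d},\ \frac1d,\ \frac{d-2}{2d}\Big\}.$$
Our main result, Theorem 9, shows that **for polylogarithmic $k$, the $\theta_{ij}$ can be estimated from the graph alone with uniform error $n^{-\alpha}$, up to logarithmic factors.** Theorem 10 shows that the exponent $\alpha$ is optimal for all $d\ge4$ and $\beta\ge1$. In these dimensions the sparse graph therefore attains the classical exponent $\beta/(2\beta+d)$ of Stone (1980) exactly when $\beta\le d/(d-2)$.

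The proof borrows two tools. The heat kernel formula of Section 3 is a special case of the nonlocal expansion of Barvinsky and Vilkovisky (1990); see also Codello and Zanusso (2013). The expansion of averaged resolvents over irreducible paths goes back to Sigal and was developed by Bourgain (2018) and Kim and Lemm (2019). We prove the versions we need. For homogenization on Poisson point clouds by other methods, see Armstrong and Venkatraman (2023).

## 2 Notation and assumptions

**Underlying space.** Let $d\ge3$ be known and let $\mathcal X\subset\mathbb R^d$ be compact. For some $\varepsilon_0>0$, the set $\mathcal X_{\varepsilon_0}$ of points of $\mathcal X$ at distance at least $\varepsilon_0$ from $\partial\mathcal X$ is nonempty and connected. The unit ball has volume $\eta_d$.

**Density.** The density $p$ is continuous, and $0<p_{\min}\le p\le p_{\max}$ on $\mathcal X$. In the interior, $\|\nabla\log p\|_{C^{\beta-1}}\le C_p$. The case $\beta=1$ contains the setting of von Luxburg and Alamgir. Since $\alpha$ is constant for $\beta\ge2$, we assume $\beta\le2$ in Sections 4–6. The estimate uses $\beta$, but not $\mathcal X$, $p_{\min}$, $p_{\max}$ or $C_p$.

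**Graph.** $\mathrm{Out}(i)$ is the set of the $k$ nearest neighbors of $X_i$, and $A_{ij}=1\{j\in \mathrm{Out}(i)\}$. For a large constant $C_1=C_1(d)$ we assume
$$(\log n)^{C_1}\le k\le n^{1/C_1}.$$

**Parameters.** Put $\kappa=k/\eta_d$, $\sigma=k^{-1/(4d)}$, $\tau=kn^{-1/d}$, $\Lambda=\log^3n$, and
$$\ell_1=n^{\frac{2\beta}{d(2\beta+d)}},\qquad \ell_2=k\ell_1,\qquad \ell_3=\frac1{k^3\tau},\qquad \ell_4=k\ell_3,\qquad N=\lceil\Lambda^2\ell_4\rceil .$$

**Orders of magnitude.** Let $\langle z\rangle=1+|z|$, and let $n$ be large. We use two relations.

- $X\lesssim x$ means $|X|\le(\log n)^Cx$.
- $X\prec x$, or $X=O_\prec(x)$, means $(\mathbb E|X|^s)^{1/s}\le(sk)^Cx$ for all $s\ge2$. For deterministic $X$ it means $|X|\le k^Cx$.

The second relation passes to products and integrals by the inequalities of Hölder and Minkowski. A factor $\sigma$ outweighs the losses in $\lesssim$, and a factor $1/\ell_1$ outweighs those in $\prec$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

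## 3 Warmup: the continuous case

At large scales, the kNN graph resembles the Riemannian metric $p^{2/d}|dz|^2$. If we divide its volume element by a guess $e^g$ for the density, we obtain the metric $e^{-2w/d}|dz|^2$, where $w=g-\log p$. A correct guess makes this metric flat. We now compute how return probabilities react to a wrong guess.

Let $K_t^w$ be the heat kernel of this metric with respect to its volume. Let $(d+2)\zeta$ be a sum of independent exponential variables with rates $1,1,2,2,\dots,d,d$. Define $\mathcal D^w_\ell(z)=\ell^d\,\mathbb E K^w_{\zeta\ell^2}(z,z)$.

**Proposition 1 (Response of return probabilities)** *There are $c_d>0$ and a probability density $\Psi$, with exponential tails and $\nabla\Psi\in L^1$, such that, with $\Psi_\ell=\ell^{-d}\Psi(\cdot/\ell)$,*
$$\int_a^b\partial_s\mathcal D_\ell^{sw}\big|_{s=0}\,\frac{d\ell}\ell=c_d\,(\Psi_b-\Psi_a)*w .$$

*Proof.* Put $f=-w/d$. To first order, the Laplace–Beltrami operator is $\Delta-2f\Delta+(d-2)\nabla f\cdot\nabla$ and the volume element is $1+d\cdot f$. By translation invariance it suffices to take $f(z)=e^{i\xi\cdot z}$ and evaluate at $0$. Let $K_t$ be the flat heat kernel, $x=t|\xi|^2$, and $F(x)=\int_0^1e^{-u(1-u)x}du$. Then
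$$I(t):=\int_0^t\!\!\int fK_sK_{t-s}\,dz\,ds=tK_t(0)F(x).$$
By Duhamel's formula, the first variation of $K_t^w(0,0)$ is
$$-dK_t(0)-2\big(I'(t)-K_t(0)\big)+\tfrac{d-2}2|\xi|^2I(t)=K_t(0)\big[(d-2)(F-1+\tfrac x2F)-2xF'\big].$$
Integrating the $u$-derivative of $(u-\frac12)e^{-u(1-u)x}$ gives $F-1+\frac x2F=-2xF'$. So the bracket equals $-2(d-1)\,t\partial_tF(t|\xi|^2)$.

The claim follows with $c_d=\frac{d-1}d\mathbb E(4\pi\zeta)^{-d/2}$ and $\hat\Psi(\xi)\propto\mathbb E[\zeta^{-d/2}F(\zeta|\xi|^2)]$. This $\Psi$ is a mixture of Gaussians. It has the stated properties because $\zeta$ has exponential tails, $\mathbb E\zeta^{-(d+1)/2}<\infty$, and $(u(1-u))^{-1/2}$ is integrable. ∎

Return probabilities thus compare the error $w$ at a small scale with its average at a large scale. The large-scale average will be controlled by link asymmetries.

## 4 The estimate

Fix an anchor vertex $x$. Let $\mathcal B$ and $\mathcal B'$ be the sets of vertices reachable from $x$ in at most $N$ and $N/10$ steps, respectively. For $i,j\in\mathcal B$ put
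$$a_{ij}=|\mathrm{Out}(i)\cap \mathrm{Out}(j)|/k^2,\qquad W_{ij}=(A_{ij}-A_{ji})/k .$$
For $g\in\mathbb R^{\mathcal B}$ define $M^g=\mathrm{diag}(e^{-g_i})$ and
$$(L^gu)_i=\sum_{j\in\mathcal B}a_{ij}\,e^{-(1-2/d)(g_i+g_j)/2}(u_i-u_j).$$
With $\lambda=\ell^{-2}$, let
$$R^g_\lambda=(\lambda M^g+L^g)^{-1},\qquad H_\ell^g=\prod_{j=1}^d\big(j\lambda R^g_{j\lambda}M^g\big),\qquad D_\ell^g(i)=\kappa\ell^de^{g_i}\big((H_\ell^g)^2\big)_{ii}.$$
The matrix $H^g_\ell$ is stochastic, and $D^g_\ell$ is the graph version of $\mathcal D_\ell$. We omit the superscript when $g=0$. We write $[g,L]$ for the commutator of $\mathrm{diag}(g)$ with $L$, whose entries are $a_{ij}(g_j-g_i)$.

Let $\delta=k^{C_0}n^{-\alpha}$, with $C_0$ from Proposition 7. We call $g$ *feasible* if it passes four tests:

- **(T1)** $|g_x|\le\tau$, and $|g_i-g_j|\le\tau$ along every edge in $\mathcal B$.
- **(T2)** $|g-H_{\ell_2}g|\le\delta$ on $\mathcal B'$.
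- **(T3)** $\big|(H_{\ell_1})^d\int_{\ell_1}^{\ell_4}\big(D^g_\ell-\gamma_\ell(g)\big)\frac{d\ell}\ell\big|\le\delta$ on $\mathcal B'$.
- **(T4)** $\kappa\ell_4^{d-2}\big|\big(H_{\ell_3}R\,(W-c_*[g,L])\,RH_{\ell_3}\big)_{ij}\big|\le\delta$ for $i,j\in\mathcal B'$, where $R=R_{\ell_4^{-2}}$.

The functions $\gamma_\ell$ and the number $c_*$ are defined in Propositions 5 and 6. They are computed from homogeneous Poisson processes and do not depend on $p$ or $\mathcal X$.

Let $g^x$ be any feasible vector, or $0$ if there is none. To estimate $\theta_{ij}$, take a shortest directed path from $i$ to $j$ and cut it into pieces of $\lfloor\ell_4\rfloor$ edges, the last possibly shorter. A piece from $x$ to $y$ contributes $g^x_y-g^x_x$. The estimate $\hat\theta_{ij}$ is the sum of these contributions.

## 5 The graph as a perturbation of a flat operator

In this section the points form a Poisson process on $\mathbb R^d$ of intensity $\kappa e^\varphi$, where $\|\varphi\|_\infty=O(1/k)$. The kNN radii are then close to $1$. We take $\ell_1\le\ell\le\ell_4$ and $\lambda\asymp\ell^{-2}$. We call $\varphi$ *admissible* if its Lipschitz constant is $O(1/\ell)$.

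### 5.1 Lifting the graph to a fixed space

Call $z$ *good* if every intersection of two balls inside $B(z,10)$ contains $\kappa$ times its volume in points, up to an error of $k^{1/2+1/(8d)}$. Such sets can be bracketed by $k^C$ fixed ones. So, by Poisson tail bounds, a given unit cube contains a point that is not good with probability at most $k^C\exp(-ck^{1/(4d)})$. This is negligible.

Let $q=\lceil k^{3/4}\rceil$ and $\Omega=\mathbb R^d\times\mathbb Z_q$, with Lebesgue measure times the uniform distribution. We write $\omega=(z,j)$ and $\omega'=(z',j')$. Give the sample points independent uniform marks in $\mathbb Z_q$. Number the $q$ points nearest to $z$ as $0,\dots,q-1$. Let $\pi(\omega)$ be the one with number $j+\xi$ modulo $q$, where $\xi$ is the mark of the nearest.

Near good points, the $q$th neighbor distance is $(q/k)^{1/d}(1+O(\sigma))$. Hence each *cell* $\pi^{-1}(i)$ lies within $O(\sigma)$ of $X_i$ and has measure $(1+O(\sigma))/\kappa$. Put
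$$m(\omega)=\frac{1}{\kappa\,|\text{cell of }\omega|}.$$
The *lift* of a matrix $X$ is the kernel $\kappa m(\omega)m(\omega')X_{\pi\omega,\pi\omega'}$. It maps $u\circ\pi$ to $m\cdot(Xu)\circ\pi$. We lift $a$, $W$ and
$$Y=W-c_*[\varphi,L],\qquad \varphi_i=\varphi(X_i),$$
and keep their names. For now $c_*$ is any bounded number.

These are the *plain* lifts. The *weighted* lifts of $m$ and $a$ include in addition the factors appearing in $M^g$ and $L^g$, with $g=\varphi$ unless stated otherwise.

Let $\chi_y=1_{B(y,1)}/\eta_d$ and $a_\flat=\chi_0*\chi_0$. If $z$ is not good, reset $m(\omega)=1$. If $z$ or $z'$ is not good, reset $a(\omega,\omega')=a_\flat(z-z')$ and $W=Y=0$. Then, for every configuration,
$$m=1+O(\sigma),\qquad a=a_\flat+O(\sigma),\qquad \int|W(\omega,\omega')|\,d\omega'=O\big(k^{-1/2+1/(8d)}\big).\tag{1}$$
All these kernels are bounded, vanish for $|z-z'|>3$, and depend only on points within distance $10$ of $z$ or $z'$. The kernel $a$ is symmetric, and $W$ and $Y$ are antisymmetric.

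Define $\mathcal LU(\omega)=\int a(\omega,\omega')(U(\omega)-U(\omega'))\,d\omega'$ and $R=(\lambda m+\mathcal L)^{-1}$. Define $\mathcal L_\flat$ and $R_\flat$ likewise from $a_\flat$ and $m=1$. Finally, with $\lambda=\ell^{-2}$, set
$$H_\ell=\prod_{j=1}^d(j\lambda R_{j\lambda}m)=\hat H_\ell\, m,\qquad D_\ell(\omega)=\ell^d\!\int\hat H_\ell(\omega,\omega')^2m(\omega')\,d\omega'.$$
The operator $\hat H_\ell$ is symmetric. In $D_\ell$ we always use the weighted lifts.

### 5.2 Kernel bounds

Each operator above is a multiplication operator plus a bounded kernel. On blocks of bounded size we use the sum of the two supremum norms.

Let $P_y$ be the restriction to $B(y,4)\times\mathbb Z_q$, let $\Pi_y$ be averaging over this block, and put
$$T_y=(P_y-\Pi_y)+\sqrt\lambda\,\Pi_y .$$
This operator plays the role of a derivative. Write $V=\lambda(m-1)+\mathcal L-\mathcal L_\flat$ and insert $1=\int\chi_y(z)\,dy$ into its quadratic form. The Laplacian part annihilates constants and the mass part carries a factor $\lambda$. Similarly, split $Y$ into the antisymmetric pieces $Y_y=\frac12(\chi_y(z)+\chi_y(z'))Y$, which satisfy $\Pi_yY_y\Pi_y=0$. This gives
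$$V=\int T_yv_yT_y\,dy,\qquad Y=\int(T_ye_yP_y+P_ye_y'T_y)\,dy,\tag{2}$$
with $\|v_y\|=O(\sigma)$ and $\|e_y\|,\|e'_y\|=O(1)$. These *sites* depend only on the points in $B(y,14)$.

Put
$$h_j(z)=\begin{cases}\min(\langle z\rangle,\ell)^{j-d}\,e^{-\sqrt{|z|/\ell}},&0\le j\le d,\\ \ell^{j-d}\,e^{-\sqrt{|z|/\ell}},&j\ge d.\end{cases}$$
Then $h_{j+1}\le\ell h_j$, and $\sum_{y\in\mathbb Z^d}h_1(y)^2\le C$ because $d\ge3$. Moreover $h_i*h_j\le C(\log n)h_{i+j}$. To see this, split the integral according to which argument is shorter, and use $\sqrt a+\sqrt b\ge\sqrt{a+b}+\frac12\sqrt{\min(a,b)}$. All $h_j$ have negligible tails beyond distance $\Lambda\ell$.

**Lemma 2 (Resolvent bounds)** *For every configuration and any weights $g=O(1/k)$,*
$$\|P_yRP_{y'}\|\lesssim h_2(y-y'),\quad\|T_yRP_{y'}\|\lesssim h_1(y-y'),\quad\|T_yRT_{y'}\|\lesssim h_0(y-y').$$
*The difference $R-R_\flat$ satisfies the same bounds with an extra factor $\sigma$.*

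*Proof.* We have $R_\flat=\sum_{s\ge0}(1+\lambda)^{-s-1}a_\flat^{*s}$. For $s\ge s_0(d)$ and $j\le2$, the local central limit theorem gives
$$|\nabla^j(a_\flat^{*s}-K_{s/(d+2)})(z)|\le Cs^{-(d+j+1)/2}e^{-|z|/\sqrt s}.$$
(This is the usual Fourier inversion, with the contour shifted by $s^{-1/2}$.) Sum over $s$. Apart from a bounded operator of bounded range, $R_\flat$ has a kernel $\varrho$ with $|\nabla^j\varrho|\le Ch_{2-j}$ for $j\le2$, and
$$|\nabla^j(\varrho-\Gamma_\lambda)(z)|\le Ch_{1-j}(z)\qquad(j=0,1,\ |z|\ge1),\tag{3}$$
where $\Gamma_\lambda$ is the kernel of $(\lambda-\Delta/(d+2))^{-1}$. So $R_\flat$ satisfies the three bounds with constant factors.

Now insert (2) into $R=\sum_s(-1)^sR_\flat(VR_\flat)^s$. Each further site costs a factor $C\sigma\log n\le\frac12$. ∎

A product of resolvents and local operators is therefore $\lesssim h_j$, where its *order* $j$ counts $2$ for each resolvent and $-1$ for each adjacent $T$ or $Y$. In particular, $\hat H_\ell\lesssim\ell^{-d}h_d$, and its oscillation over a block is $\lesssim\ell^{-d-1}h_d$. Its multiplication part is $O(\ell^{-2d})$. This is smaller than every error allowed below, and we drop it.

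We will use three further consequences of the construction.

**Fluctuations.** Suppose that changing the points in the unit cube at $y\in\mathbb Z^d$ changes $X$ by at most $c_y$, the *influence* of $y$. The bounded differences inequality (McDiarmid, 1989) gives $X-\mathbb EX\prec(\sum c_y^2)^{1/2}$.

By the resolvent identity, the influence of $y$ on a product of order $j$ is $\lesssim\sum_ih_i(z-y)h_{j-i}(z'-y)$. The sum runs over the places where the changed site can occur, and a part containing a resolvent has order at least $1$. For $\hat H_\ell(\omega,\omega')$ the influence is therefore
$$\lesssim\ell^{-d-1}\big(h_1(z-y)h_d(z'-y)+h_d(z-y)h_1(z'-y)\big).\tag{4}$$
Integrating, the influence on $D_\ell(\omega)$ is $\lesssim\ell^{-1}h_1(z-y)$. If $\bar H_\ell(z,z')$ denotes the average of $\mathbb E\hat H_\ell$ over $j$ and $j'$, then (4) gives
$$\hat H_\ell(\omega,\omega')-\bar H_\ell(z,z')\prec\ell^{-d-1}.\tag{5}$$

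**Analyticity.** A term with $s$ sites depends on a region of volume $O(s)$. Write its expectation using the likelihood ratio $\exp(\sum_i\varphi(X_i)-\kappa\int(e^\varphi-1))$ on that region. This also makes sense for complex $\varphi=O(1/k)$, where the ratio has $L^1$ norm at most $C^s$. The factor $\sigma^s$ absorbs this. So the expectations of our series are analytic in $\varphi$ and keep their termwise bounds. By Cauchy's estimate, a derivative in direction $\psi$ costs a factor $Ck\sup|\psi|$, with the supremum taken over the region involved.

**Symmetry.** Shifting all marks shows that averaged operators preserve functions that do not depend on $j$. We regard them as operators on $\mathbb R^d$. The construction also commutes with Euclidean motions.

Finally, let $t=O(1/k)$ and replace $\varphi(z)$ by $t+\varphi(e^{t/d}z)$. This dilates the process without changing its graph. After the change of variables, we have the following *scaling rules*:

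- The plain $m$, $\mathcal L$ and $Y$ are multiplied by $e^t$.
- The weighted $m$ is unchanged, and the weighted $\mathcal L$ is multiplied by $e^{2t/d}$.

These rules can fail only near points that are not good before or after the dilation. By the resolvent identity and Lemma 2, they hold for averaged products up to negligible errors.

### 5.3 Averaged operators

Let $V_\vartheta=V+\vartheta Y$ and $R_\vartheta=(\lambda+\mathcal L_\flat+V_\vartheta)^{-1}$ for $\vartheta$ near $0$. Put $\bar R_\vartheta=\mathbb ER_\vartheta$ and $Q=1-\mathbb E$, where $Q$ acts on everything to its right. Applying $Q$ to the equation for $U=R_\vartheta F$ gives
$$U=\sum_s(-R_\flat QV_\vartheta)^s(\mathbb EU+R_\flat QF).$$
Insert this into the expectation of the equation, and into $\mathbb E[mU]$. We obtain
$$\bar R_\vartheta^{-1}=\bar A_\vartheta:=\lambda+\mathcal L_\flat+\sum_s(-1)^s\mathbb E[V_\vartheta(R_\flat QV_\vartheta)^s],\tag{6}$$
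$$\mathbb E[R_\vartheta m]=\bar R_\vartheta B_\vartheta,\qquad\mathbb E[mR_\vartheta m]=B_{-\vartheta}^\top\bar R_\vartheta B_\vartheta+\Xi_\vartheta,\tag{7}$$
where
$$B_\vartheta=\sum_s(-1)^s\mathbb E[(V_\vartheta R_\flat Q)^sm],\qquad\Xi_\vartheta=\sum_s(-1)^s\mathbb E[m(R_\flat QV_\vartheta)^sR_\flat Qm].$$
The left factor in (7) is identified using $R_\vartheta^\top=R_{-\vartheta}$. We need only the values at $\vartheta=0$ and the first derivatives there, which we mark by a dot. By (6) and (7), the operators $\bar A$, $B$ and their derivatives inherit the scaling rules.

Using (2) and $m=\int\chi_ym\,dy$, each term is an integral over *paths* of sites $\mathbf y=(y_0,\dots,y_s)$. Suppose that, at some step, all earlier sites are more than $30$ away from all later ones. The later factor is then centered and independent of the earlier ones, so the term vanishes. The remaining paths are called *irreducible*. Put
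$$\varpi(\mathbf y)=(C\sigma)^s\prod_{i=1}^sh_0(y_i-y_{i-1}),\qquad\rho(\mathbf y)=1+\mathrm{diam}(\mathbf y).$$

**Lemma 3 (Irreducible paths are short)** *With either endpoint fixed,*
$$\sum_{s\ge1}\int_{\rm irreducible}\varpi(\mathbf y)\,\rho(\mathbf y)^3\,\langle y_s-y_0\rangle\,d\mathbf y\lesssim\sigma .$$

*Proof.* Link any two sites at distance at most $30$, and contract the resulting clusters. The steps form a multigraph, which has no bridge because the path is irreducible. The longest step $e_1$ satisfies $h_0(e_1)\rho^3\le Cs^3$, since $d\ge3$.

If $y_0$ and $y_s$ lie in one cluster, then $|y_s-y_0|\le30s$. Otherwise every cut between them is crossed an odd number of times, hence at least three times. By Menger's theorem they are joined by two edge-disjoint routes avoiding $e_1$. One of these contains a step $e_2$ of length at least $|y_s-y_0|/s-30$, so $h_0(e_2)\langle y_s-y_0\rangle\le Cs$. Removing both $e_1$ and $e_2$ leaves the multigraph connected.

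In either case, after the chosen steps are removed, at most two links join the pieces of the path into a tree. There are $O(s^C)$ choices of steps and links. Integrating over the tree gives at most $(C\log n)^s$. Now sum over $s$. ∎

Where a site $m$ or $Y$ presents $P$ instead of $T$ to a resolvent, the bound on that step grows by at most a factor $\rho$. Thus a path contributes $O_\prec(\varpi\rho^b)$, where $b\le3$ is the number of such sites. In particular, $B$, $\dot B$ and $\dot\Xi$ have norm $\prec1$ on $L^1$ and $L^\infty$.

**Lemma 4 (Averaged solutions are smooth)** *Let $\varphi$ be admissible, let $\|\cdot\|$ be the $L^1$ or $L^\infty$ norm, and let $\|F\|\le1$. Then there is $U$ with*
$$\|\bar RF-U\|\prec1,\qquad\|\nabla^jU\|\prec\ell^{2-j}\quad(j=0,1,2).\tag{8}$$

*Proof.* Let $\partial$ be a difference with a step $e$ of length at most $1$. The operator $\chi_y\partial$ annihilates constants, so it factors through $T_y$. By Lemma 2, the norms of $\bar R$, $\partial\bar R$ and $\partial\bar R\partial$ are $\lesssim\ell^2$, $\ell$ and $1$.

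Commuting a difference through $\bar R$ produces the difference between the operators for $\varphi(\cdot+e)$ and $\varphi$. By analyticity this gains a factor $O_\prec(1/\ell)$. Hence second differences of $\bar RF$ are $\prec1$. Take $U$ to be the convolution of $\bar RF$ with a smooth radial bump. ∎

**Proposition 5 (The true weights flatten the graph)** *There is a number $\bar D_\ell$ such that $D_\ell(\omega)-\bar D_\ell\prec1/\ell$ for all admissible $\varphi$. Consequently, if $m^\circ$ is the plain $m$, then*
$$\gamma_\ell(t):=\frac{\mathbb E[m^\circ D_\ell]}{\mathbb E[m^\circ]}\bigg|_{\varphi\equiv t}$$
*satisfies $\gamma_\ell(t)-\bar D_\ell\prec1/\ell$ for $t=O(1/k)$.*

*Proof.* We use the weighted lifts, and a superscript indicates the function $\varphi$ in force. Let $\|F\|_\infty\le1$ and $\|F'\|_1\le1$. Take $U$ and $U'$ from Lemma 4 for $\bar R^\varphi F$ and $\bar R^0F'$.

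Consider the contribution of a path to $\langle\bar R^0F',\bar A^\varphi\bar R^\varphi F\rangle$. Its two end factors, $T_{y_0}\bar R^0F'$ and $T_{y_s}\bar R^\varphi F$, are $\prec\ell$. Here and below, the left factor is measured in $L^1$ and integrated over $y_0$. We make three replacements:

- Replace the left factor by $\sqrt\lambda U'(y_0)+\nabla U'(y_0)\cdot(z-y_0)$. This changes it by $O_\prec(1)$.
- Replace the right factor by $\sqrt\lambda U(y_0)+\nabla U(y_0)\cdot(z-y_s)$. This changes it by $O_\prec(\rho)$.
- In the expectation between them, replace $\varphi$ by the constant $\varphi(y_0)$. This changes it by $O_\prec(\varpi\rho/\ell)$.

By Lemma 3, the total error is $\prec\ell$. For constant $\varphi$, isotropy removes the mixed terms and makes the gradient term scalar. Expanding $\lambda+\mathcal L_\flat$ in the same way, we get
$$\langle\bar R^0F',\bar A^\varphi\bar R^\varphi F\rangle=\int\big(\mu_{\varphi(z)}\lambda U'U+\nu_{\varphi(z)}\nabla U'\cdot\nabla U\big)\,dz+O_\prec(\ell),\tag{9}$$
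where the numbers $\mu_t(\lambda)$ and $\nu_t(\lambda)$ are given by path integrals. The same expansion holds for any two functions satisfying the bounds (8).

Apply it with constant $\varphi$ to $\ell^2u(\cdot/\ell)$ and $\ell^{2-d}u(\cdot/\ell)$, for two bumps $u$ with different Rayleigh quotients. The scaling rule then gives $\mu_t(\lambda)=\mu_0(\lambda e^{-2t/d})+O_\prec(1/\ell)$, and likewise for $\nu$.

Changing $\lambda$ by a bounded factor changes $v_y$ by $O(\sigma/\ell)$. It changes $T_yR_\flat T_{y'}$ by $\lesssim h_1/\ell\le\rho h_0/\ell$. By Lemma 3, it follows that $\mu_t-\mu_0\prec1/\ell$ and $\nu_t-\nu_0\prec1/\ell$.

Now subtract from (9) the corresponding formula for $\bar A^0$. Since $\bar R^0-\bar R^\varphi=\bar R^0(\bar A^\varphi-\bar A^0)\bar R^\varphi$, we get $\|\bar R^\varphi-\bar R^0\|_{\infty\to\infty}\prec\ell$. By partial fractions, $\hat H_\ell$ is a fixed linear combination of the operators $\lambda R_{j\lambda}$. Hence
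$$\int|\bar H_\ell^\varphi-\bar H_\ell^0|(z,z')\,dz'\prec1/\ell.$$

Finally, (5) and the finite range of dependence of $m$ give $D_\ell=\ell^d\int(\bar H^\varphi_\ell)^2\,\mathbb E^\varphi m+O_\prec(1/\ell)$. By analyticity and scaling, $\mathbb E^\varphi m=\mathbb E^0m+O_\prec(1/\ell)$. So we may take $\bar D_\ell=\ell^d\int(\bar H_\ell^0)^2\,\mathbb E^0m$. ∎

**Proposition 6 (Mean link asymmetry)** *Use the plain lifts, with $\lambda=\ell^{-2}$ and $\ell=\ell_4$. There is $c_*=\frac{d+2}{2d}+o(1)$, independent of $\varphi$, such that for all admissible $\varphi$,*
$$\|\mathbb E[mRYRm]\|_{\infty\to\infty}\prec\ell,\qquad\|\mathbb E[RYRm]\|_{\infty\to\infty}\prec\ell^2 .$$

*Proof.* Let $S$ be the derivative of $\bar A_\vartheta$ at $0$, and let $\epsilon=O(1/\ell)$ be the Lipschitz constant of $\varphi$.

*Step 1: expansion of $S$.* The kernel $S(z,z')$ is antisymmetric. For constant $\varphi$ it is also invariant under the reflection exchanging $z$ and $z'$, so it vanishes. Expand each path to first order around the constant $\varphi(z)$. This gives
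$$S(z,z+u)\,du=\int_v\big(\varphi(z+v)-\varphi(z)\big)\,\Theta_{\varphi(z)}(du,dv)+S_2(z,u)\,du ,$$
with $O(d)$-invariant signed measures $\Theta_t$. Analyticity and Lemma 3 yield
$$\int\langle u\rangle\sup_z|S_2(z,u)|\,du\prec\epsilon^2,\qquad\int\langle u\rangle(\langle u\rangle+\langle v\rangle)^2\,d|\Theta_t|\prec1 .$$
Expanding in powers of $t$ shows that the $\Theta_t$ have densities, bounded and Lipschitz in $t$, with respect to one measure satisfying the same moment bound. In particular $\|S\|\prec\epsilon$.

Let $U$ and $U'$ satisfy the derivative bounds (8), in $L^\infty$ and $L^1$ respectively. Put $J=U'\nabla U-U\nabla U'$, so that $\|J\|_1\prec\ell^3$ and $\|\nabla J\|_1\prec\ell^2$. By antisymmetry,
$$\langle U',SU\rangle=\tfrac12\iint S(z,z+u)\big[U'(z)U(z+u)-U(z)U'(z+u)\big]\,du\,dz.$$
The bracket has $L^1$ norm $\prec\langle u\rangle\ell^3$, so $S_2$ contributes $O_\prec(\epsilon^2\ell^3)$. In the main term, replace the bracket by $u\cdot J(z)$, which changes it by $O_\prec(\langle u\rangle^2\ell^2)$ in $L^1$.

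Next write $\varphi(z+v)-\varphi(z)=\int_0^1v\cdot\nabla\varphi(z+sv)\,ds$. Move the arguments of $J$ and $\Theta_{\varphi(\cdot)}$ from $z$ to $z+sv$, at a cost of $O_\prec(\epsilon\ell^2+\epsilon^2\ell^3)$. By isotropy,
$$\langle U',SU\rangle=\tfrac12\int c_{\varphi(z)}\nabla\varphi\cdot J\,dz+O_\prec(\epsilon\ell^2),\qquad c_t=\int u_1v_1\,d\Theta_t.\tag{10}$$

*Step 2: choice of $c_*$.* By linearity in $Y$, we have $c_0=c^W-c_*c^L$. Each of $c^W$ and $c^L$ is the derivative of the corresponding $\int u_1S(0,u)\,du$ at $\varphi=0$, in the direction $\psi(z)=z_1$.

The commutator is already linear in $\varphi$. So (1) and Lemma 3 give $c^L=\int u_1^2a_\flat+o(1)=\frac2{d+2}+o(1)$.

For $c^W$ we use a sharper bound on derivatives. By the Cauchy–Schwarz inequality, the derivative of $\mathbb EX$ is at most $\|X\|_2(\kappa\int\psi^2)^{1/2}$, where the integral is over the region on which $X$ depends. By the last bound in (1) and Lemma 3, paths with $s\ge1$ therefore contribute $\lesssim\sigma k^{1/(8d)}=o(1)$.

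The derivative of the term $s=0$ is the same at every base point, so we average it against a smooth bump $\chi$ of integral one. With the same error $o(1)$ we may move every cell to its sample point. This leaves $\kappa^{-1}\sum_{i,j}\chi(X_i)(X_j-X_i)_1W_{ij}$.

Let $f(x)=P(\mathrm{Poisson}(x)\le k-1)$. An edge from $z$ to $z+u$ is present with probability $f$ evaluated at the intensity mass of $B(z,|u|)$. By the Mecke formula (Last and Penrose, 2017),
$$c^W=\frac1{\eta_d}\int u_1^2\,k|u|^d\,\big(-f'(k|u|^d)\big)\,du+o(1)=\frac1d+o(1),$$
because $-f'$ is the $\mathrm{Gamma}(k)$ density. We set $c_*=c^W/c^L$, so that $c_0=0$.

Now apply (10) to $\varphi=\ell^{-1}f_1(\cdot/\ell)$, $U=\ell^2f_2(\cdot/\ell)$ and $U'=\ell^{2-d}f_3(\cdot/\ell)$, with bumps $f_i$ chosen so that $\int\nabla\varphi\cdot J\neq0$. Apply it also to their dilations. The scaling rule gives $c_t=e^{t(1-2/d)}c_0+O_\prec(1/\ell)$, and so $c_t\prec1/\ell$. For every admissible $\varphi$, (10) and Lemma 4 now yield $\|\bar RS\bar R\|\prec\ell$.

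*Step 3: the factors $m$.* Differentiating (7) gives
$$\mathbb E[RYRm]=\bar RS\bar RB-\bar R\dot B,$$
$$\mathbb E[mRYRm]=B^\top\bar RS\bar RB-B^\top\bar R\dot B+\dot B^\top\bar RB-\dot\Xi .$$
The first line is $\prec\ell^2$. In the second, it remains to show that the middle terms cancel.

Let $b(t)$ and $\dot b(t)$ be the constants $B^\top1$ and $\dot B^\top1$ for $\varphi\equiv t$. Freeze $\varphi$ and $\bar RF$ along each path. Lemmas 3 and 4 give $B^\top\bar R=b(\varphi)\bar R+O_\prec(\ell)$ on both $L^1$ and $L^\infty$, and the same for $\dot B$. By scaling, $b(t)=e^tb(0)$ and $\dot b(t)=e^t\dot b(0)$ up to negligible errors. So both $B^\top\bar R\dot B$ and $\dot B^\top\bar RB$ equal $b(0)\dot b(0)\,e^\varphi\bar Re^\varphi+O_\prec(\ell)$. ∎

## 6 Analysis of the estimate

We first let the sample be a Poisson process of intensity $np$. Fix $x_0$, put $r=(\kappa/(np(x_0)))^{1/d}$, and assume $B(x_0,4Nr)\subset\mathcal X$. Since $Nr\to0$, this holds for all $x_0\in\mathcal X_{\varepsilon_0}$.

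In the coordinates $z=(x-x_0)/r$, the intensity on $B(0,4N)$ is $\kappa e^\varphi$, with $\varphi(z)=\log p(x_0+rz)-\log p(x_0)$. Extend $\varphi$ to $\mathbb R^d$ by projecting onto this ball, and extend the process accordingly. Then $\varphi$ has Lipschitz constant $o(\tau)$, and $\|\varphi\|_\infty\le1/k$. So $\varphi$ is admissible at all our scales.

Except with negligible probability, all of $B(0,3N)$ is good. Suppose this holds, and let the anchor be any vertex in $B(0,1)$. Then $\mathcal B$ contains all vertices in $B(0,N/2)$ and lies in $B(0,2N)$. Likewise $\mathcal B'$ contains all vertices in $B(0,N/20)$ and lies in $B(0,N/5)$.

On $\mathcal B'$, the matrices of Section 4 agree with the operators of Section 5 up to negligible errors. Indeed, take a source that is constant on cells and supported in $B(0,N/3)$. The resolvent equation shows that its image under $R$ is constant on the cells of $\mathcal B$. By Lemma 2 this image is negligible outside $B(0,2N/5)$. It therefore solves the finite system up to a negligible error, and the finite inverse has norm $O(\ell^2)$. Each test involves a bounded number of such factors, each of effective range $\Lambda\ell_4=o(N)$.

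### 6.1 The true density is feasible

**Proposition 7 (Feasibility)** *For a suitable $C_0(d)$, with probability at least $1-n^{-d-4}$, the vector $g_i=\varphi(X_i)$ is feasible for every anchor in $B(0,1)$.*

*Proof.* Test (T1) is clear. We show that the lifted statistics in (T2)–(T4) are $\prec n^{-\alpha}$ at fixed arguments. This suffices. A value at a vertex is an average over its cell, hence at most $Ck$ times an integral over a block, and similarly for pairs of vertices. Markov's inequality with a moment of order $\log n$ and a union bound over blocks then finish the proof. Replacing $\varphi(X_{\pi\omega})$ by $\varphi(z)$ in (T2), or in the argument of $\gamma_\ell$, costs $O_\prec(\tau)$.

*Test (T2).* Let $\ell=\ell_2$. By Taylor's formula,
$$H_\ell\varphi-\varphi=\nabla\varphi(z)\cdot X+O_\prec\big((\tau\ell)^\beta\big),\qquad X=\int\hat H_\ell(\omega,\omega')m(\omega')(z'-z)\,d\omega'.$$
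By (4), $X-\mathbb EX\prec1$. For constant $\varphi$ the mean vanishes by reflection, so in general $\mathbb EX\prec\ell\cdot\tau\ell$ by analyticity. The statistic is therefore $\prec\tau+(\tau\ell_2)^\beta\prec n^{-\alpha}$.

*Test (T3).* We use the following observation.

> (∗) If $F$ is analytic and $\prec1$ on the disc of radius $2s_0$, and $F\prec1/\ell$ on $[-s_0,s_0]$, then $F'\prec1/(\ell s_0)$ on $[-s_0,s_0]$.

Indeed, the Taylor polynomial of degree $C\log n$ approximates $F$ and $s_0F'$ on the interval to within $1/n$. By the Markov brothers' inequality, a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ has derivative at most $j^2$ there. This proves (∗). With Proposition 5, it gives in particular
$$\gamma_\ell'(t)\prec1/\ell\qquad(|t|\le1/k).\tag{11}$$

Fix $\ell\in[\ell_1,\ell_4]$ and put $Z=D_\ell-\gamma_\ell(\varphi)$. Let $H=H_{\ell_1}$ and $m$ be plain. We claim that
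$$\mathbb E[mH^jZ](\omega)\prec\tau\qquad(0\le j\le d).\tag{12}$$
Put $t=\varphi(z)$, and let $\psi$ be $\varphi-t$ clipped at $\pm\Lambda^2\tau\ell$. Let $F(s)$ be the left side of (12) with $t+s\psi$ in place of $\varphi$. Clipping acts only beyond distance $\Lambda^2\ell$, so $F(1)$ differs negligibly from the quantity we want.

Let $s_0=1/(k\Lambda^2\tau\ell)\ge1$. Then $F$ is analytic and $\prec1$ for $|s|\le2s_0$. For real $|s|\le s_0$ the function $t+s\psi$ is admissible, so $F(s)\prec1/\ell$ by Proposition 5.

At $s=0$ everything is stationary, $mH^j$ is symmetric, and $H^j1=1$. Exchanging the two variables of the kernel gives $F(0)=\mathbb E[mZ]$, which is zero by the definition of $\gamma_\ell$. Now (∗) gives $F(1)\prec1/(\ell s_0)\prec\tau$, proving (12).

Next consider $\bar HmH^jZ$. The kernel of $\bar HmH^j$ is $\lesssim\ell_1^{-d}$ and has integral $\lesssim1$. The influence on $Z$ is $\lesssim\ell^{-1}h_1$, which has integral $\lesssim1$. So the influences acting through $Z$ have maximum $\lesssim\ell_1^{-d}$ and sum $\lesssim1$. By (4), the same holds for those acting through $m$ and $H$. Together with (12), this gives
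$$\bar HmH^jZ\prec\tau+\ell_1^{-d/2}\prec n^{-\alpha}.$$

Finally put $\mathcal E=(\hat H-\bar H)m$. By (5), applying $\mathcal E$ gains a factor $1/\ell_1$ in any uniform $\prec$ bound. The identity
$$H^d=\sum_{i<d}\mathcal E^i\,\bar Hm\,H^{d-1-i}+\mathcal E^d$$
now gives $H^dZ\prec n^{-\alpha}$. It remains to integrate over $\ell$.

*Test (T4).* Within $\prec$ we may write $\ell$ for both $\ell_3$ and $\ell_4$. The statistic is $\ell^{d-2}$ times the kernel of $\hat H\mathcal M\hat H$, where $\mathcal M=mRYRm$ has order $3$. Let $\psi=\bar H(z,\cdot)$ and $\psi'=\bar H(z',\cdot)$.

By Proposition 6, $\langle\psi,\mathcal M\psi'\rangle$ has mean $\prec\ell^{1-d}$. Up to negligible tails, it depends on $O_\prec(\ell^d)$ cubes, each with influence $\prec\ell^{3-2d}$. Its fluctuation is thus $\prec\ell^{3-3d/2}$.

Similarly, $RYRm\psi'(\omega)$ has mean $\prec\ell^{2-d}$ and influences $\prec\ell^{2-d}h_1(z-y)$. So $\mathcal M\psi'\prec\ell^{2-d}$, and the same holds for $\psi$.

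By (5), the terms with one factor $\hat H-\bar H$ are therefore $\prec\ell^{1-d}$. The term with two such factors is $\prec\ell^{-1}\cdot\ell^3\cdot\ell^{-d-1}=\ell^{1-d}$. Altogether the statistic is $\prec\ell^{-1}+\ell^{1-d/2}\prec n^{-\alpha}$. ∎

### 6.2 Feasible vectors are accurate

This part is deterministic. It matters that all losses multiplying the unknown error are powers of $\log n$ rather than powers of $k$.

**Proposition 8 (Stability)** *Suppose that $B(0,3N)$ is good and that $\varphi$ is feasible. Then every feasible $g$ satisfies $g_i-\varphi(X_i)\lesssim\delta$ for $|X_i|\le3\ell_4$.*

*Proof.* Let $w=g-\varphi$ on $\mathcal B$, extended by zero. By (T1), $\|g\|_\infty\le1/k$, and $w$ changes by $O(\tau)$ over unit distances in $B(0,N/3)$. There we identify $w$, with error $O(\tau)$, with a smooth function on $\mathbb R^d$.

Write $\|w\|_s$ for the maximum of $|w|$ over $B(0,s)$. Fix $s\in[3\ell_4,N/40]$ and put
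$$\mathfrak e=\delta+\sigma\|w\|_{s+C\Lambda\ell_4}$$
with $C$ large. Each step below enlarges the region involved by only $O(\Lambda\ell_4)$.

*Small scales.* Subtracting the two instances of (T2) gives $w-H_{\ell_2}w=O(\delta)$. By the oscillation bound for $\hat H_{\ell_2}$, the function $H_{\ell_2}w$ varies by $\lesssim\|w\|/k$ over distances $O(\Lambda\ell_1)$. So $w$ varies by $\lesssim\mathfrak e$ over such distances.

*Intermediate scales.* We claim that
$$D^g_\ell-D_\ell^\varphi-\partial_t\mathcal D^{tw}_\ell\big|_{t=0}\lesssim\mathfrak e.\tag{13}$$
Differentiate $D_\ell$ along the weights $\varphi+tw$, $0\le t\le1$, keeping the points fixed. The quantity $D_\ell$ is a constant times $\ell^{-3d}$ times the diagonal of a product of $2d$ resolvents, separated by factors $m$. Differentiation either replaces one $m$ by $-wm$, or replaces one $R_{j\lambda}$ by
$$R_{j\lambda}\big(j\lambda wm+(1-\tfrac2d)\mathcal L_w\big)R_{j\lambda}.$$
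Here $\mathcal L_w$ has conductances $a(\omega,\omega')(w(\omega)+w(\omega'))/2$.

Each term is an integral over the location $y$ of the insertion. By Lemma 2, the coefficient of $w$ near $y$ is
$$\lesssim\ell^{-3d}h_i(z-y)h_{i'}(z-y),\qquad i+i'=4d,\quad i,i'\ge1,$$
and this has integral $\lesssim1$.

Replacing $R$, $m$, $a$ by $R_\flat$, $1$, $a_\flat$ produces errors of the same form with a factor $\sigma$. Next replace $R_\flat$ by $\Gamma$, and the differences in $\mathcal L_w$ by gradients. By (3) and the bound on $\nabla^2\varrho$, each resulting error lowers $i+i'$ by one and so gains a factor $1/\ell$. The parts of $R_\flat$, $\Gamma$ and $\nabla\Gamma$ near the origin are estimated in $L^1$, which is possible because one of the two products has order greater than $d$.

What remains is the first variation for the mass $e^{-w}$ and the conductance $e^{-(1-2/d)w}/(d+2)$. This is the first variation of $\mathcal D^w_\ell$, which proves (13).

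Now subtract the two instances of (T3). By (11), (13) and Proposition 1,
$$(H_{\ell_1})^d\big(\Psi_{\ell_4}*w-\Psi_{\ell_1}*w\big)\lesssim\mathfrak e.$$
Both $H_{\ell_1}$ and $\Psi_{\ell_1}$ average over distances $\Lambda\ell_1$. Over such distances, both $w$ and $\Psi_{\ell_4}*w$ vary by $\lesssim\mathfrak e$. Hence
$$w-\Psi_{\ell_4}*w\lesssim\mathfrak e.\tag{14}$$

*The largest scale.* Let $H=H_{\ell_3}$, a symmetric stochastic matrix. We have $R[w,L]R=Rw-wR$, and $c_*$ is bounded below. So (T4) gives
$$\kappa\ell_4^{d-2}\sum_{i',j'}H_{ii'}H_{jj'}R_{i'j'}(w_{j'}-w_{i'})=O(\delta).$$
Suppose $\ell_4\le|X_i-X_j|\le3\ell_4$. Only vertices $i'$ and $j'$ within $\Lambda\ell_3$ of $i$ and $j$ matter. For these, Lemma 2 and (3) show that $\kappa R_{i'j'}$ equals $\Gamma_\lambda(X_i-X_j)\asymp\ell_4^{2-d}$ with relative error $\lesssim\sigma$. Thus $(Hw)_j-(Hw)_i\lesssim\mathfrak e$. Any two vertices in the region are joined by $O(\Lambda^2)$ such steps, so $Hw$ is constant there up to $\lesssim\mathfrak e$.

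The lifted $H$ is symmetric with respect to $m=1+O(\sigma)$. Since $\nabla\Psi\in L^1$, it changes any translate of $\Psi_{\ell_4}$ by $\lesssim\ell_3/\ell_4=1/k$ in $L^1$. Therefore $\Psi_{\ell_4}*w-\Psi_{\ell_4}*Hw\lesssim\mathfrak e$.

*Conclusion.* With (14), this shows that $w$ is constant on $B(0,s)$ up to $\lesssim\mathfrak e$. At the anchor, $w=O(\tau)$. Hence
$$\|w\|_s\le(\log n)^C\delta+\tfrac12\|w\|_{s+C\Lambda\ell_4}.$$
Iterate this $\lceil\log_2n\rceil$ times, starting from $s=3\ell_4$. The radius stays below $N/40$, and the final remainder is at most $1/n$. ∎

### 6.3 Combining the local estimates

As in von Luxburg and Alamgir (2013), on a general domain we require the connecting path to stay in the interior. On smooth domains the graph itself can ensure this. Flag the vertices of in-degree at most $(1-c)k$, for a small $c=c(d)$. A *safe path* is a shortest path among those that avoid every vertex reachable from a flagged one in at most $N\log n$ steps.

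**Theorem 9 (Density estimate)** *Under the assumptions of Section 2, there is $C_2=C_2(d)$ such that, for large $n$ and with probability at least $1-n^{-2}$,*
$$\big|\hat\theta_{ij}-\big(\log p(X_j)-\log p(X_i)\big)\big|\le k^{C_2}\,n^{-\alpha}$$
*simultaneously for all pairs whose chosen shortest path stays in $\mathcal X_{\varepsilon_0}$. If $\mathcal X$ is the closure of an open set with $C^1$ boundary and safe paths are used, the bound holds for all pairs in $\mathcal X_{\varepsilon_0}$.*

*Proof.* Apply Propositions 7 and 8 at all points $x_0$ of a $1/n$-net for which $B(x_0,4Nr)\subset\mathcal X$. There are $O(n^d)$ of them. Conditioning the Poisson process on having exactly $n$ points multiplies the failure probability by $O(\sqrt n)$. So, with the required probability, every piece of a path anchored within $1/n$ of such a point contributes an error $\lesssim\delta$.

Let $r_n=(k/n)^{1/d}$. Since $\mathcal X_{\varepsilon_0}$ is compact and connected, any two of its points are joined in $\mathcal X_{\varepsilon_0/2}$ by a curve of uniformly bounded length. Following this curve gives a graph path with $O(1/r_n)$ edges. A shortest path therefore has $O(k^3)$ pieces, which proves the first claim.

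Now suppose the boundary is $C^1$. By concentration of the counts, vertices farther than $Cr_n$ from the boundary have in-degree $(1+o(1))k$ and are not flagged.

Near the boundary, the rescaled domain converges uniformly to a half-space. In a half-space with interior kNN radius $1$, the radius at any positive depth is strictly less than $2^{1/d}$. The in-neighbors of a boundary point therefore occupy strictly less volume than a half-ball of radius $2^{1/d}$, which has volume $\eta_d$. So, for small $c$, every boundary point has a flagged vertex within distance $o(r_n)$.

Consequently, safe paths avoid the layer of width $CNr_n$ along the boundary, and all their anchors are covered by the first paragraph. The excluded vertices lie within $O(Nr_n\log n)=o(1)$ of the boundary, so safe paths still have $O(1/r_n)$ edges. ∎

## 7 Lower bounds

**Theorem 10 (Optimality)** *Let $\mathcal X$ be the unit ball, let $p_{\min}<1/\eta_d<p_{\max}$ and $\beta\ge1$, and let $k$ be as in Section 2. There is $c>0$ such that, for large $n$ and every estimate $\hat\theta$ based on the graph, some density in the class satisfies*
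$$P\Big(X_1,X_2\in\mathcal X_{1/2},\ \ |\hat\theta-\theta_{12}|\ge c\max\big\{n^{-\beta/(2\beta+d)},\,k^{-2}n^{-1/d}\big\}\Big)\ge c .$$
*The bound $n^{-\beta/(2\beta+d)}$ holds even if all coordinates are observed.*

*Proof.* The first bound follows from the classical construction. Let $h=n^{-1/(2\beta+d)}$, and tile a fixed cube in $\mathcal X_{1/2}$ by cubes of side $h$. On each of them add $\pm c'h^\beta\psi$ to the uniform density, with independent signs, where $\psi$ is a rescaled smooth bump of mean zero.

With probability bounded below, $X_1$ falls where $|\psi|$ is bounded below and $X_2$ falls in a different cube. Reveal all points, and all signs except that of the cube containing $X_1$. Given $X_1$ and $X_2$, each value of this sign has probability at least $1/3$. The two laws of $X_3,\dots,X_n$ have Kullback–Leibler divergence $O(c'^2nh^{2\beta+d})=O(c'^2)$. The two values of $\theta_{12}$ differ by order $h^\beta$. So any estimate errs by this order with probability bounded below.

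For the second bound, take $\log p(x)=ax_1+\mathrm{const}$ with a small fixed $a>0$. Shift $X_1$ by $t=c'r_n/k^2$ in the first coordinate, where $r_n=(k/n)^{1/d}$. This changes $\theta_{12}$ by $at$, and it changes the law of the sample by $O(t)$ in total variation.

With probability tending to one, all kNN radii are $O(r_n)$. The graph can then change only if some comparison of two distances, among $X_1$ and two other points within $O(r_n)$ of it, has margin at most $2t$. The expected number of such comparisons is $O(k^2t/r_n)=O(c')$. Outside this event the estimate is the same for both samples, and it errs by at least $at/2$ for one of them. Choose $c'$ small compared with $P(X_1,X_2\in\mathcal X_{1/2})$. ∎

For $d\ge4$ we have $(d-2)/(2d)\ge1/d$. So for polylogarithmic $k$, Theorems 9 and 10 match up to logarithmic factors.

## 8 Conclusions

In dimension $d\ge4$, the minimax error for estimating log-density ratios from an unweighted kNN graph of sufficiently large polylogarithmic degree is $n^{-\min\{\beta/(2\beta+d),\,1/d\}}$, up to logarithms. For continuously differentiable densities, discarding all coordinates and distances therefore costs at most a logarithmic factor.

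Several questions remain. For $d=3$ we obtain the rate $n^{-1/6}$ but do not prove it optimal, and our proof covers neither $d\le2$ nor $k>n^{1/C_1}$. We have not optimized the powers of $\log n$. Finally, the estimate is defined by a system of nonlinear inequalities, and we do not claim an efficient algorithm for solving it.
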